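\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ML}{\mathit{ML}}
\newcommand{\fit}{\mathrm{fit}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{How Many Training Records Cannot Be Denied?\\ An Exact Answer for Supervised Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many training records a classifier must give away when the training algorithm is public. Differential privacy would make this number zero, but it is unattainable already for thresholds on the real line. We determine the number exactly for a broad family of models, which contains linear and polynomial classifiers, decision trees of fixed size, and every fixed neural architecture with ReLU, sigmoid, tanh or softmax units. At excess error $\alpha$, the optimum is $(1-2\alpha)k$, where the integer $k$ counts the thresholds that the model can move independently. On the one hand, a public training algorithm is differentially private for each record except with a failure probability, and these probabilities sum to at most $(1-2\alpha)k+o(1)$ on every data set. On the other hand, for every algorithm and every sample size, there is a population on which a black-box attacker names essentially that many training records in $k$ guesses. For arbitrary models we bound the optimum from both sides, and its worst case over VC dimension $v$ is exactly $(1-2\alpha)v$.
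\end{abstract}

\section{Introduction}

Alice trains a classifier on confidential records and hands it to Bob. Bob studies it and claims that certain records were in the training set. Alice would like to reply that the same classifier could just as well have come about without them.

Rass, K\"onig, Wachter, Egger and Hobisch \cite{rass} showed how she can do this if her error metric is secret. She draws decoy data and crafts a norm under which her model is a local optimum for the decoy. They also observed that the defense is lost once the learning rule has to be published in advance. Their underlying question, whether a model gives away its training data, thus remains for public learning rules.

The theory of differential privacy gives a yes-or-no answer. All records can be protected at once if and only if the model has finite Littlestone dimension \cite{almm,ablmm}. Linear classifiers, decision trees and neural networks over the reals all fail this test. The test does not tell Alice whether the failure costs her one record, one record per parameter, or more and more records as she asks for better accuracy.

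We give the exact count. Let $k$ be the largest number of thresholds that the model can move independently. For example, $k=m$ for linear classifiers in $\R^m$. For all of the models just named, we prove two statements.
\begin{enumerate}
\item Alice can train to arbitrarily small excess error with a public algorithm and expose only $k+o(1)$ records in expectation. This holds for every data set, even if Bob knows all records other than the one in dispute.
\item No algorithm does better, whatever the amount of data and whatever kind of classifier it outputs.
\end{enumerate}
Theorem~\ref{thm:main} states this together with the full trade-off against accuracy. The count is at most the number of parameters, independently of the depth of a network, and it can be much smaller than the VC dimension.

Section~\ref{sec:def} has the definitions. Section~\ref{sec:counting} gives an upper bound for arbitrary models, and Section~\ref{sec:main} the exact result. Section~\ref{sec:eval} evaluates it on concrete models. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} the limitations. The proofs are in the Appendix.

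\subsection{Problem Setting}

A \emph{model} is a nonempty set $\ML$ of classifiers $h:X\to\{0,1\}$. A \emph{record} is a pair $z=(x,y)\in X\times\{0,1\}$, and a \emph{training set} is a sequence $T=(z_1,\dots,z_n)$. We write $T^{-i}$ for $T$ with its $i$-th record replaced by a blank.

A \emph{training algorithm} $\fit$ for $n$ records is a randomized map from such sequences to classifiers. It is public, and only its coin tosses are secret. Its output need not lie in $\ML$.

A \emph{population} is a finitely supported distribution $\cF$ on records, and $\err_\cF(f)$ is the probability that $f(x)\ne y$ under $\cF$. Finite support spares us questions of measurability. The algorithm is \emph{$\alpha$-accurate} if, for every population and $T\sim\cF^n$,
\[
\E\,\err_\cF(\fit(T))\le\min_{h\in\ML}\err_\cF(h)+\alpha .
\]

\section{Definitions}\label{sec:def}

\subsection{Deniability and Exposure}

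Two distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. The same inequalities then hold for expectations of $[0,1]$-valued functions.

\begin{definition}[Exposure]
Let $\delta_i(T)$ be the least $\delta\ge0$ for which $\fit(T)$ and $\fit(T^{-i})$ are $(\eps,\delta)$-close. The \emph{$\eps$-exposure} of $\fit$ is
\[
\sup_T\ \sum_{i=1}^n\delta_i(T).
\]
We let $\kappa(\ML,\alpha,\eps)$ be the infimum of the $\eps$-exposure over all $n$ and all $\alpha$-accurate training algorithms.
\end{definition}

Intuitively, $\delta_i(T)$ is the probability that the denial of record $i$ fails, so \emph{the exposure is the expected number of records that Alice cannot deny}. An $(\eps,\delta)$-differentially private algorithm \cite{dkmmn} has exposure at most $n\delta$. An algorithm that prints $t$ of its records and ignores the others has exposure $t$.

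\subsection{Independent Thresholds}

\begin{definition}[Threshold rank]
A \emph{$k$-fold threshold grid of length $\Lambda$} consists of points $x_{a,j}\in X$, for $1\le a\le k$ and $1\le j\le\Lambda$, such that for every $c\in\{0,\dots,\Lambda\}^k$ some $h\in\ML$ satisfies
\[
h(x_{a,j})=\one[j\le c_a]\qquad\text{for all }a,j.
\]
The \emph{threshold rank} $k(\ML)$ is the supremum of the $k\ge0$ for which such grids exist of every length.
\end{definition}

The threshold rank is at most the VC dimension. In model theory, such grids are known as IRD patterns \cite{gh}.

\subsection{Tame Models}

``Definable'' means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$; see Appendix~\ref{apx:tame}. Functions built from arithmetic operations, $\exp$ and $\ln$ are definable.

\begin{definition}[Tame model]\label{def:tame}
A model $\ML=\{h_p:p\in P\}$ on $X=\R^m$ is \emph{tame} if $P\subseteq\R^d$ is definable and $h_p(x)$ is a fixed function of the signs (negative, zero or positive) of finitely many definable real-analytic functions $g_1(x,p),\dots,g_s(x,p)$ on $\R^m\times\R^d$.
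\end{definition}

\begin{example}
Linear and polynomial classifiers, decision trees of bounded size, and Gaussian kernel machines with a bounded number of centers are tame. So is the thresholded output of any fixed network built from sums, products, ReLU, max-pooling, sigmoid, tanh and softmax. Indeed, for each choice of branches at the ReLU and max gates, all quantities being compared are analytic and definable. The signs of these finitely many functions determine the label.
\end{example}

\section{Deniability by Counting Labelings}\label{sec:counting}

Our first bound applies to any model. The algorithm builds candidate classifiers from a subsample and selects one of them privately. The sampling rate is itself random, and uniform on a logarithmic scale. The exposure at a given rate is bounded by the derivative of a potential, so averaging over the rates leaves only the values of that potential at the two ends.

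\begin{theorem}\label{thm:counting}
Let $n\ge3$, and let a model $G$ induce at most $e^L$ labelings on any $n$ points. Let $0<q_0<1$ and $\beta=q_0/\ln n$. There is a training algorithm with outputs in $G$ whose $\beta$-exposure is at most
\[
e^{\beta}\Bigl(1+\frac1{\ln n}\Bigr)\frac{L+1}{\ln(1/q_0)} .
\]
On every training set, its expected number of mistakes exceeds that of the best member of $G$ by at most $2(L+1)(\ln n)/q_0$.
\end{theorem}

Suppose that $G$ induces $O(n^\rho)$ labelings, and take
\begin{equation}\label{eq:q0}
q_0=(\ln n)^3/n .
\end{equation}
Then the exposure is at most $\rho+o(1)$, while $\beta$ and the excess fraction of mistakes tend to zero. One can also trade exposure for speed. For fixed $0<\gamma<1$, the choice $q_0=n^{\gamma-1}$ gives exposure at most $\rho/(1-\gamma)+o(1)$ and an excess fraction $O(n^{-\gamma}\ln^2n)$.

\section{Plausible Deniability}\label{sec:main}

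\subsection{The Main Result}

We start with what Bob can always do.

\begin{theorem}\label{thm:attack}
Let $\ML$ be any model with $k(\ML)\ge k\ge1$. Let $\fit$ be an $\alpha$-accurate algorithm for $n$ records, let $\eta>0$, and let $N\ge4n/\eta$ be even. Then there is a population $\cF$, uniform on $kN$ records labeled by a member of $\ML$, with the following property. For $T\sim\cF^n$, an attacker who only queries the classifier $\fit(T)$ names $k$ distinct records, and the expected number of them that occur in $T$ is at least
\[
(1-2\alpha-3\eta)\,k .
\]
Consequently, the $\eps$-exposure of $\fit$ is at least $(1-2\alpha)k$ for every $\eps\geq0$.
\end{theorem}

Since $N$ is arbitrarily large, blind guessing would find essentially no record.

Theorems~\ref{thm:counting} and~\ref{thm:attack} do not meet in general. Indicator functions of lines in the plane induce order $n^2$ labelings, but have threshold rank zero. The extra labelings come from exact incidences between records and decision boundaries. Alice cannot simply ignore incidences, since half of her data may lie on one line.

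For tame models, she can first find the zero sets that carry many records, at negligible cost in privacy. Relative to those sets, she needs only $k$ parameters.

\begin{lemma}[Private reduction]\label{lem:reduce}
Let $\ML$ be tame, $k=k(\ML)$ and $\eta>0$. There are a constant $C$ and, for all large $n$, a randomized algorithm that maps $T$ to a submodel $G\subseteq\ML$, such that the following hold uniformly in $T$ and $i$.
\begin{enumerate}
\item[(a)] $G$ always induces at most $Cn^k$ labelings on any $n$ points.
\item[(b)] With probability $1-o(1)$, every $h\in\ML$ agrees with some member of $G$ on all but $\eta n$ records of $T$.
\item[(c)] The outputs on $T$ and $T^{-i}$ are $(o(1),o(1/n))$-close.
\end{enumerate}
\end{lemma}

Running the algorithm of Theorem~\ref{thm:counting} on $G$ closes the gap.

\begin{theorem}\label{thm:main}
For every tame model, every $0<\alpha<1/2$ and every $\eps>0$,
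\[
\kappa(\ML,\alpha,\eps)=(1-2\alpha)\,k(\ML).
\]
This is also the limit, as $n\to\infty$, of the optimal exposure for $n$ records.
\end{theorem}

The answer does not depend on $\eps$. It stays bounded as $\alpha\to0$, and its limit is an integer.

\subsection{Decoy Data}

Small exposure yields a denial of the kind sought in \cite{rass}: a second training set, with the right distribution, that explains the same classifier. Here the learning rule stays fixed.

\begin{corollary}\label{cor:decoy}
Let $\ML$ be tame and $\alpha,\eta>0$. For all large $n$ there is an $\alpha$-accurate algorithm with the following property. Let $\cF$ be a population in which each record has probability at most $\mu$, and let $T\sim\cF^n$ and $f=\fit(T)$. From $f$ and $\cF$, Alice can draw a decoy $T'$ such that $(T',f)$ has exactly the distribution of $(T,f)$, and
\[
\E\,\#\{i:z_i\text{ occurs in }T'\}\le k(\ML)+\eta+2n^2\mu .
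\]
The same bound holds for any list of at most $n$ records that Bob computes from $f$ and $\cF$.
\end{corollary}

\subsection{Arbitrary Models}

\begin{corollary}\label{cor:general}
Let $0<\alpha<1/2$ and $\eps>0$. If $\ML$ induces $O(n^\rho)$ labelings on $n$ points, then
\[
(1-2\alpha)\,k(\ML)\le\kappa(\ML,\alpha,\eps)\le(1-2\alpha)\,\rho .
\]
The maximum of $\kappa$ over all models of VC dimension $v$ is exactly $(1-2\alpha)v$. Moreover, every model has either $\kappa=0$ or $\kappa\ge1-2\alpha$.
\end{corollary}

\section{Evaluation on Concrete Models}\label{sec:eval}

A tame model has $k(\ML)\le\dim P$. In the other direction, a rank condition on gradients suffices.

\begin{lemma}\label{lem:rank}
Let $h_p(x)=\one[g(x,p)>0]$, and let $p^*$ be an interior point of $P$. Suppose that, for $a=1,\dots,r$, the function $g$ is continuously differentiable near $(x_a,p^*)$, with $g=0$ and $\nabla_xg\ne0$ at that point. If the $r$ vectors $\nabla_pg(x_a,p^*)$ are linearly independent, then $k(\ML)\ge r$.
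\end{lemma}

Thus every independent way of moving the decision boundary costs one record. Appendix~\ref{apx:examples} derives the following values.

\begin{center}
\begin{tabular}{ll}
\toprule
model on $\R^m$ & threshold rank $k$\\
\midrule
affine halfspaces & $m$\\
polynomial inequalities of degree at most $r$ & $\binom{m+r}{r}-1$\\
polynomial equations of degree at most $r$ & $0$\\
axis-parallel boxes & $2m$\\
one hidden layer of $w$ ReLUs, $m\ge2$ & $wm\le k\le w(m+2)+1$\\
any tame network with $d$ parameters & $k\le d$\\
\bottomrule
\end{tabular}
\end{center}

In contrast with the last row, the VC dimension per parameter of ReLU networks grows with their depth \cite{bhlm}.

\section{Related Work}\label{sec:related}

Denial by a secret learning rule is due to Rass et al.\ \cite{rass}. Thudi et al.\ \cite{thudi} forge alternative data for logged runs of stochastic gradient descent.

The impossibility of learning thresholds privately was shown by Bun, Nissim, Stemmer and Vadhan \cite{bnsv} for proper learners, and by Alon, Livni, Malliaris and Moran \cite{almm} in general. Together with its converse \cite{ablmm}, this is the qualitative dichotomy that we make quantitative. The use of Ramsey's theorem to make a learner order-invariant comes from \cite{almm}. Livni and Moran \cite{lm} used it to show that the output carries information about the position of a training point, and theirs is the argument closest to Theorem~\ref{thm:attack}. We also homogenize pairs of queries, which lets us extract a record from a single output with the sharp probability. Nachum, Shafer and Yehudayoff \cite{nsy} used products of thresholds to bound mutual information from below. Other lower bounds on memorization and reconstruction concern tasks that are scaled with the sample size or the accuracy \cite{brown,attias,ld}. Here the model is fixed and the sample size is arbitrary.

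For upper bounds, one can sacrifice $O((v/\alpha)\log(1/\alpha))$ records to build a cover of a model of VC dimension $v$, and then apply the exponential mechanism \cite{mt,bns,abm}. If the sacrificed records are a public random sample, then $\Omega(1/\alpha)$ of them are necessary for every model of infinite Littlestone dimension \cite{abm}. Dagan and Feldman \cite{df} use a hidden subsample in this construction to obtain stable predictions. Theorem~\ref{thm:counting} follows the same design, and its averaging over sampling rates removes the dependence on $\alpha$. Representing a labeling by its first classifier in a fixed order is a device used in \cite{sz,cai}. The first step of Lemma~\ref{lem:reduce} is modeled on the private recovery of linear subspaces by Singhal and Steinke \cite{ss}.

Steinke and Zakynthinou \cite{sz} measure leakage by conditional mutual information, and bound it by $O(v\log n)$. Hanneke and Wang \cite{hw} obtain $O(v)$ for realizable data when the observer sees only the losses on the training records and their decoys. A stable compression scheme of size $t$ leaks $O(t)$ in that framework \cite{hdmr}, and has exposure at most $t$ on realizable data. For separable halfspaces, support vectors give $m+1$. However, stable schemes of size $O(v)$ need not exist \cite{hs}. We know of no earlier exact formula of the kind given by Theorem~\ref{thm:main}.

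\section{Conclusions}\label{sec:concl}

\subsection{What Transparency Costs}

For a tame model, publishing the learning rule costs Alice $k$ records, one for each independent threshold. More data do not remove this cost, and higher accuracy does not push it above $k$.

\subsection{Limitations}

The results are information-theoretic. We do not claim that the algorithms are efficient, and the exact constant is reached only as $n\to\infty$. The attacker in Theorem~\ref{thm:attack} knows the population, though not the sample drawn from it. That population comes from Ramsey's theorem and needs very high numerical precision. Some such requirement is unavoidable, since a model with finitely many classifiers can be learned privately from enough data.

For models that are not tame, we have only Corollary~\ref{cor:general}. We do not know whether the formula of Theorem~\ref{thm:main} holds for every model of finite VC dimension. We also do not determine the exposure of learners that attain the optimal realizable error rate $O(v/n)$.

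\appendix

\section{Facts from Tame Geometry}\label{apx:tame}

The structure $\R_{\mathrm{an},\exp}$ is the real field with the exponential function and all restricted analytic functions. It is o-minimal and has analytic cell decomposition \cite{ddm}. We use three standard consequences; see \cite{dries} for the first two and \cite{jl,adhms} for the third.

\begin{itemize}
\item[(F1)] \emph{Cells.} Given finitely many definable subsets of $\R^e$, there is a finite cylindrical partition of $\R^e$ into analytic cells that is compatible with them. Each cell is the graph of an analytic function over a cell of $\R^{e-1}$, or a band between consecutive such graphs (possibly unbounded). A cell is a connected analytic submanifold, and a coordinate projection identifies it with an open cell of its own dimension. Nonempty fibers of cells over the initial coordinates are cells. Hence the members of a definable family split into boundedly many cells, which again form definable families. The dimension of a fiber depends definably on the base point, and obeys the usual formula for the dimension of the total set.
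\item[(F2)] \emph{Choice.} A definable equivalence relation has a definable set of representatives, uniformly in parameters.
\item[(F3)] \emph{Counting.} A definable family of classifiers indexed by a subset of $\R^k$ induces at most $Cn^k$ labelings on $n\geq1$ points, where $C$ depends only on the family.
\end{itemize}

In particular, tame models have finite VC dimension. For any model of finite VC dimension, the expected maximal difference between training error and population error tends to zero, uniformly over populations. We refer to this as uniform convergence.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:counting}}

Fix a well-ordering of $G$. For $J\subseteq\{1,\dots,n\}$, let $\Rep(J)$ contain the first classifier that realizes each labeling of $(x_j)_{j\in J}$. Then $|\Rep(J)|\le e^L$. Also $\Rep(J)\subseteq\Rep(J')$ for $J\subseteq J'$, since a classifier that is first in its class stays first when the class is refined.

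Let $M_T(f)$ be the number of mistakes of $f$ on $T$. The algorithm has three steps.
\begin{enumerate}
\item Draw $q\in[q_0,1]$ with $\ln q$ uniformly distributed.
\item Put each non-blank index into $J$ independently with probability $q$.
\item Output $f\in\Rep(J)$ with probability proportional to $e^{-\beta M_T(f)}$.
\end{enumerate}
Fix $T$. Write $Z(J)=\sum_{f\in\Rep(J)}e^{-\beta M_T(f)}$, and let $P_J$ be the distribution in Step~3.

\paragraph{Mistakes.}
Let $h^*\in G$ have the least number $M^*$ of mistakes. Let $h_J\in\Rep(J)$ agree with $h^*$ on $J$. A labeling that differs from $h^*$ on at least $t$ records agrees with it on $J$ with probability at most $e^{-qt}$. So $h_J$ differs from $h^*$ on at least $t$ records with probability at most $\min(1,e^{L-qt})$. Integration over $t$ gives
\begin{equation}\label{eq:cover}
\E[M_T(h_J)\mid q]\le M^*+(L+1)/q .
\end{equation}
The entropy of $P_J$ equals $\beta\,\E_{P_J}M_T(f)+\ln Z(J)$ and is at most $L$. Since $\ln Z(J)\ge-\beta M_T(h_J)$, we get $\E_{P_J}M_T(f)\le M_T(h_J)+L/\beta$. The expected excess is therefore at most
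\[
(L+1)/q_0+L/\beta\le2(L+1)(\ln n)/q_0 .
\]

\paragraph{Exposure.}
Couple the runs on $T$ and $T^{-i}$ so that they use the same $q$ and the sets $J$ and $J\setminus\{i\}$. The distribution $P_{J\setminus\{i\}}$ is $P_J$ conditioned on $\Rep(J\setminus\{i\})$. Their total variation distance is thus
\[
\pi_i(J)=1-\frac{Z(J\setminus\{i\})}{Z(J)}\le\ln Z(J)-\ln Z(J\setminus\{i\}).
\]
Replacing $M_T$ by $M_{T^{-i}}$ multiplies each weight by a number in $[1,e^\beta]$. So it changes each probability by a factor in $[e^{-\beta},e^\beta]$. Averaging over $q$ and $J$, we obtain $\delta_i(T)\le e^\beta\,\E\pi_i(J)$ at privacy parameter $\beta$.

Let $\varphi(q)=\E[\ln Z(J)\mid q]$. Differentiating this polynomial in $q$ gives
\[
\varphi'(q)=\sum_i\E\bigl[\ln Z(J\cup\{i\})-\ln Z(J\setminus\{i\})\bigm| q\bigr].
\]
The $i$-th difference is independent of the event $i\in J$, and $\pi_i(J)=0$ outside this event. Hence $\sum_i\E[\pi_i(J)\mid q]\le q\varphi'(q)$. The density of $q$ is $1/(q\ln(1/q_0))$, so
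\[
\sum_i\E\pi_i(J)\le\frac{\varphi(1)-\varphi(q_0)}{\ln(1/q_0)} .
\]
We have $\varphi(1)\le L-\beta M^*$, and \eqref{eq:cover} gives $\varphi(q_0)\ge-\beta M^*-\beta(L+1)/q_0$. The numerator is therefore at most $L+(L+1)/\ln n$, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:attack}}

Choose $0<\xi\le\eta/4$ and an integer $Q$ with $N^3(\xi+1/Q)\le\eta^3$. Take a $k$-fold threshold grid of sufficiently large length $\Lambda$. We call $a$ the \emph{row} and $j$ the \emph{position} of $x_{a,j}$.

\paragraph{Making the algorithm order-invariant.}
A \emph{template} says how to form a training set $T$ and two query points $v,v'$ from an increasing tuple of $n+2$ positions. It assigns a row and an entry of the tuple to each of the $n+2$ points, with repetitions allowed, and a label to each training point. The number of templates does not depend on $\Lambda$.

Color each tuple by listing, for every template, the numbers
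\begin{equation}\label{eq:colors}
\Pr[f(v)=1]\quad\text{and}\quad\Pr[f(v)\ne f(v')],\qquad f=\fit(T),
\end{equation}
rounded down to multiples of $\xi$. For large $\Lambda$, Ramsey's theorem gives a set of $k((N+1)Q+N)+n+2$ positions all of whose tuples have the same color. Reserve the last $n+2$ positions for padding shorter tuples. On the other positions, the numbers \eqref{eq:colors} are determined up to $\xi$ by the rows, the labels, and the relative order of the positions involved.

\paragraph{The population and the attack.}
Split the unreserved positions into $k$ consecutive segments of equal length, and use the $a$-th segment in row $a$. Arrange its points, in increasing order, as
\[
B_0,\ u_1,\ B_1,\ u_2,\ \dots,\ u_N,\ B_N ,
\]
where each $B_j$ is a block of $Q$ points. Label $u_j$ with $\one[j\le N/2]$. Let $\cF$ be uniform on these $kN$ records. By the definition of a grid, one member of $\ML$ labels all of them correctly.

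In each row, the attacker computes the averages $A_j=Q^{-1}\sum_{v\in B_j}f(v)$. He names the record $u_j$ with the largest jump $|A_j-A_{j-1}|$.

\paragraph{Jumps at absent records are small.}
Fix a row and a training set $T$ from the population, and suppose that $u_j$ does not occur in $T$. All points of $B_{j-1}\cup\{u_j\}\cup B_j$ then have the same order relative to $T$. Thus
\begin{equation}\label{eq:mean}
|\E A_j-\E f(u_j)|\le\xi .
\end{equation}
Moreover, there is $c\in[0,1]$ such that $D(v,v')=\E(f(v)-f(v'))^2$ lies in $[c,c+\xi]$ for all distinct $v,v'$ in this set. Expanding the square,
\begin{align*}
\E(A_j-A_{j-1})^2
&=\frac1{2Q^2}\Bigl(2\sum_{B_{j-1}\times B_j}D-\sum_{B_{j-1}\times B_{j-1}}D-\sum_{B_j\times B_j}D\Bigr)\\
&\le c+\xi-c(1-1/Q)\le\xi+1/Q .
\end{align*}
By Markov's inequality and a union bound, the probability that some absent record of the row has a jump of at least $\eta/N$ is at most $N^3(\xi+1/Q)/\eta^2\le\eta$.

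\paragraph{Some jump is large.}
Now let $T\sim\cF^n$. Let $\alpha_a$ be the expected error of $f$ on the $N$ records of row $a$, so that $\sum_a\alpha_a\le k\alpha$. In this row put
\[
\Delta=\frac2N\Bigl(\sum_{1\le j\le N/2}A_j-\sum_{N/2<j\le N}A_j\Bigr)\le1 .
\]
With $f(u_j)$ in place of $A_j$, the expectation of this expression would be $1-2\alpha_a$. For each $T$, inequality \eqref{eq:mean} applies to all but $n$ indices. Hence
\[
\E\Delta\ge1-2\alpha_a-2\xi-2n/N\ge1-2\alpha_a-\eta ,
\]
and so $\Pr[\Delta\ge\eta]\ge1-2\alpha_a-2\eta$.

If $\Delta\ge\eta$, then two of the averages differ by at least $\eta$, and some jump is at least $\eta/N$. The record named in row $a$ therefore occurs in $T$ with probability at least $1-2\alpha_a-3\eta$. Summing over the rows proves the first claim.

\paragraph{Exposure.}
Let $S(f)$ be the set of named records. By the definition of $\delta_i$,
\[
\E\,\delta_i(T)\ge\Pr[z_i\in S(\fit(T))]-e^\eps\Pr[z_i\in S(\fit(T^{-i}))].
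\]
The last probability is $1/N$, because $z_i$ is independent of $T^{-i}$. Summing over $i$ shows that the exposure is at least $(1-2\alpha-3\eta)k-e^\eps n/N$. Let $N\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

With $g_1,\dots,g_s$ as in Definition~\ref{def:tame}, call $\{x:g_j(x,p)=0\}$ a \emph{basic zero set}. A \emph{flat} is any intersection of basic zero sets, the empty intersection being $\R^m$.

\subsubsection{Chains of Flats Are Short}

\begin{lemma}\label{lem:flats}
There is a number $\ell$ such that every chain $V_0\supsetneq V_1\supsetneq\dots\supsetneq V_t$ of flats has $t\le\ell$.
\end{lemma}

\begin{proof}
Choose a basic zero set $Z_j$ that contains $V_j$ but not $V_{j-1}$. The sets $W_j=Z_1\cap\dots\cap Z_j$ decrease strictly, since $W_{j-1}\supseteq V_{j-1}$.

We maintain a partition of $W_j$ into analytic cells, starting from the single cell $\R^m$. At step $j$, a cell $M\subseteq Z_j$ is kept. Any other cell $M$ is destroyed and replaced by its \emph{children}, the cells of $M\cap Z_j$. They have smaller dimension, because a nonzero analytic function on a connected analytic manifold does not vanish on a nonempty open set. So there are at most $m+1$ generations.

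By (F1) and induction, the cells of each generation can be taken from finitely many fixed definable families, and each cell has a bounded number of children. The total number of cells ever created is thus bounded independently of the chain. Each step destroys at least one of them.
\end{proof}

It follows that each flat is an intersection of at most $\ell$ basic zero sets. Likewise, the smallest flat containing a given set is already the smallest flat containing some at most $\ell$ of its points.

Let the \emph{height} of a flat be the largest length $t\in\{0,\dots,\ell\}$ of a chain descending from it. Proper subflats have smaller height. In particular, two distinct flats of equal height meet in a proper subflat of each.

\subsubsection{The Submodel Attached to a Family of Flats}

Let $\cV$ be a finite family of flats, and partition each of them into cells. Write $p\sim p'$ if, on every one of these cells $M$, the set where $h_p\ne h_{p'}$ has empty interior in $M$. Equivalently, this set has dimension less than $\dim M$, where the empty set has dimension $-\infty$. This is a definable equivalence relation. By (F2), take a definable set $P_\cV$ of representatives, and put $G_\cV=\{h_p:p\in P_\cV\}$.

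\begin{lemma}\label{lem:differ}
If $p\sim p'$ and $V\in\cV$, then the points of $V$ where $h_p\ne h_{p'}$ are covered by at most $2s$ proper subflats of $V$.
\end{lemma}

\begin{proof}
Among the $2s$ functions $g_j(\cdot,p)$ and $g_j(\cdot,p')$, consider those that do not vanish identically on $V$. Their zeros in $V$ form proper subflats. If $x\in V$ lies in none of these, then all $2s$ signs are constant on a neighborhood of $x$ in $V$. A disagreement at $x$ would then extend to an open subset of the cell containing $x$, contrary to $p\sim p'$.
\end{proof}

\begin{lemma}\label{lem:dim}
$\dim P_\cV\le k(\ML)$.
\end{lemma}

\begin{proof}
Let $e=\dim P_\cV$, and assume $e\ge1$. By (F1), part of $P_\cV$ is parametrized definably and injectively by an open box $U\subseteq\R^e$. We write $h_u$ for $u\in U$. We also identify each cell $M$ with an open subset of $\R^{\dim M}$.

We prove the following by induction on $j\le e$, allowing ourselves to shrink $U$ and to change its coordinates definably. For each $a\le j$ there are points $x_a(t)$, indexed by the $a$-th side of $U$, such that
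\begin{equation}\label{eq:rows}
h_u(x_a(t))=\one[t<u_a]\qquad\text{for all }u\in U\text{ and }t\ne u_a .
\end{equation}
For $j=e$ this gives $e$-fold threshold grids of every length: in each side of $U$, interleave $\Lambda$ values of $t$ with $\Lambda+1$ values of $u_a$.

The case $j=0$ is empty. Suppose the claim holds for some $j<e$, and write $u=(u',y)$, where $y$ is the last coordinate. For each cell $M$, take a cell decomposition in the variables $(u',x,y)$, in this order, compatible with $U\times M$ and with the label $h_u(x)$. Over each base cell in the variables $(u',x)$ there are finitely many graphs $y=\psi(u',x)$, and the label is constant on the bands between them. Call $\psi$ a \emph{wall} if its base cell is open and it separates two bands in $U\times M$ with different labels.

Assume first that $\nabla_x\psi\equiv0$ for every wall of every $M$. Choose $u'$ so that, for every $M$, the non-open base cells meet the fiber over $u'$ in dimension less than $\dim M$. This excludes only a lower-dimensional set of $u'$. Fibers of cells are connected, so each wall takes at most one value over this $u'$. Further, for each graph $\psi$, wall or not, only finitely many level sets of $\psi(u',\cdot)$ have dimension $\dim M$. Choose $y_1<y_2$ in the last side of $U$ so that $[y_1,y_2]$ avoids the values of the walls and these finitely many levels. Then $h_{(u',y_1)}$ and $h_{(u',y_2)}$ agree on each $M$ outside a lower-dimensional set. This is impossible for distinct representatives.

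So some wall $\psi$ has a nonzero derivative in an $x$-direction at some point. Let $x(t)$ be a short segment through that point in that direction. By the implicit function theorem, the equation $y=\psi(u',x(t))$ has locally a definable smooth solution $t=\tau(u',y)$, with $\partial\tau/\partial y\ne0$. After reversing $t$ if necessary, we have locally
\[
h_u(x(t))=\one[t<\tau(u)]\qquad\text{for }t\ne\tau(u).
\]
Use $\tau$ as a coordinate in place of $y$, shrink to a box, and move $\tau$ to position $j+1$. The first $j$ coordinates are unchanged, so \eqref{eq:rows} now holds for all $a\le j+1$.
\end{proof}

We need the resulting count to be uniform in $\cV$. Fix a bound $N_0$ on $|\cV|$. By Lemma~\ref{lem:flats}, such a family is described by one of finitely many formulas and a tuple $c$ of at most $N_0\ell$ parameter vectors. Fix one description for each family. By (F1) and (F2), the cells and the sets $P_\cV$ can be chosen definably in $c$.

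By Lemma~\ref{lem:dim} and (F1), $P_\cV$ is a union of boundedly many cells, each parametrized by at most $k$ coordinates, definably in $c$. Apply (F3), regarding $(x,c)$ as the input point. This yields one constant $C$ such that
\begin{equation}\label{eq:growth}
G_\cV\text{ induces at most }Cn^k\text{ labelings on $n$ points whenever }|\cV|\le N_0 .
\end{equation}

\subsubsection{Choosing the Flats Privately}

Put $b_\ell=1$. For $r=\ell,\ell-1,\dots,0$, define
\[
\eta_r=\frac{\eta}{2(\ell+1)b_r},\qquad R_r=\max\bigl(2s,\lceil2/\eta_r\rceil\bigr),\qquad b_{r-1}=R_rb_r .
\]
Let $N_0=\sum_rR_r$. None of these constants depends on $n$, and $\eta_0$ is the smallest of the $\eta_r$.

The \emph{score} $\sigma_T(V)$ of a flat $V$ of height $r$ is the least number of records with $x_i\in V$ that remain after at most $R_r$ proper subflats are removed from $V$. It has three properties.
\begin{enumerate}
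\item Blanking a record lowers each score by $0$ or $1$.
\item At most $(n+1)^\ell$ flats have positive score. Indeed, such a flat is the smallest flat containing its records, and so is determined by at most $\ell$ of them.
\item Call $V$ \emph{heavy} if $\sigma_T(V)>\eta_rn/2$. At most $N_0$ flats are heavy. For if $R_r$ flats of height $r$ were heavy, each would contain more than $\eta_rn/2$ records that lie in none of the others. This would give more than $n$ records.
\end{enumerate}

The algorithm puts each flat of positive score into $\cV$ independently, with probability
\[
\frac{1}{1+\exp\bigl(-(\sigma_T(V)-\eta_rn)/\sqrt n\bigr)},
\]
where $r$ is its height. If more than $N_0$ flats are chosen, it resets $\cV$ to the empty family. It outputs $G_\cV$. Part (a) of the lemma is \eqref{eq:growth}.

\paragraph{Part (c).}
Let ``heavy'' refer to $T$. On either input $T$ or $T^{-i}$, the probability of choosing any flat that is not heavy is at most
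\[
\zeta=(n+1)^\ell e^{-\eta_0\sqrt n/2}.
\]
So each output distribution is within total variation distance $\zeta$ of the one obtained by tossing coins for the heavy flats only. For large $n$, the heavy flats have positive score on both inputs. For each of them, the probabilities of being chosen and of not being chosen change by a factor of at most $e^{1/\sqrt n}$ in either direction. With $\eps_1=N_0/\sqrt n$, the two outputs are therefore $(\eps_1,(1+e^{\eps_1})\zeta)$-close. This proves (c).

\paragraph{Part (b).}
With probability at least $1-\zeta-N_0e^{-\eta_0\sqrt n}$, no reset occurs and $\cV$ contains every flat whose score is at least $2\eta_rn$. Assume this event. Let $p\in P$, and let $p'\in P_\cV$ be its representative. Call a record \emph{bad} if $h_p(x_i)\ne h_{p'}(x_i)$.

We maintain a list of flats that covers all bad records not yet discarded. Before stage $r$, for $r=\ell,\dots,0$, the list has at most $b_r$ members, all of height at most $r$. Initially it is $\{\R^m\}$. At stage $r$, treat each listed flat $V$ of height $r$ as follows.
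\begin{itemize}
\item If $V\in\cV$, replace it by the at most $2s$ proper subflats from Lemma~\ref{lem:differ}. No record is discarded.
\item If $V\notin\cV$, then $\sigma_T(V)<2\eta_rn$. Replace $V$ by the at most $R_r$ proper subflats that attain the score, and discard the records of $V$ outside them.
\end{itemize}
The new list has at most $R_rb_r=b_{r-1}$ members, all of height less than $r$. After stage $0$ it is empty. The number of bad records is therefore at most $\sum_rb_r\cdot2\eta_rn=\eta n$. This completes the proof of Lemma~\ref{lem:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

Let $k=k(\ML)$. The lower bound holds for every $n$ by Theorem~\ref{thm:attack}, and is trivial if $k=0$.

For the upper bound, fix $0<\eta<\alpha/2$. Draw $G$ by Lemma~\ref{lem:reduce}, and run the algorithm of Theorem~\ref{thm:counting} on $G$, with $L=k\ln n+\ln C$ and $q_0$ from \eqref{eq:q0}. Call the combined algorithm $\fit_0$. Its expected excess training error is at most $\eta+o(1)$. By uniform convergence, it is $2\eta$-accurate for large $n$.

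Let the first stage be $(\eps_1,\delta')$-close on $T$ and $T^{-i}$, where $\eps_1=o(1)$ and $\delta'=o(1/n)$. Given $G$, let the second stage be $(\beta,\delta_i^G)$-close, so that $\sum_i\delta_i^G\le k+o(1)$ uniformly in $G$ and $T$. For an event $E$, let $a(G)$ and $a'(G)$ be its conditional probabilities on inputs $T$ and $T^{-i}$. Write $\E$ and $\E'$ for expectation over $G$ on these two inputs. Then
\begin{align*}
\E a&\le e^\beta\,\E a'+\E\delta_i^G\le e^{\beta+\eps_1}\,\E'a'+e^\beta\delta'+\E\delta_i^G,\\
\E'a'&\le e^{\eps_1}\,\E a'+\delta'\le e^{\beta+\eps_1}\,\E a+e^{\eps_1}\,\E\delta_i^G+\delta'.
\end{align*}
For large $n$ we have $\beta+\eps_1\le\eps$. Summing over $i$ shows that $\fit_0$ has $\eps$-exposure at most $k+o(1)$.

Finally, let $\lambda=2\alpha-4\eta$. With probability $\lambda$, ignore the data and output one of the two constant classifiers uniformly at random. Otherwise run $\fit_0$. The random constant has expected error $1/2$, so the excess error is at most $\lambda/2+2\eta=\alpha$. The mixture has exposure at most $(1-\lambda)(k+o(1))$. Letting $n\to\infty$ and then $\eta\to0$ proves the theorem. \qed

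\subsection{Proof of Corollary~\ref{cor:decoy}}

Use $\fit_0$ from Appendix~\ref{apx:main}, with parameters chosen so that it is $\alpha$-accurate and has $(\ln2)$-exposure at most $k(\ML)+\eta$. It has finitely many possible outputs on each input. Draw $T'$ from the conditional distribution of $T$ given $f$. Then $(T',f)$ and $(T,f)$ have the same distribution.

Consider any list of at most $n$ records drawn from $f$ and $\cF$, such as $T'$. Let $\phi(f,z)$ be the probability that it contains $z$, and put $\phi(f,z)=0$ for classifiers $f$ of probability zero. Then $\sum_z\phi(f,z)\le n$. Since $z_i$ is independent of $T^{-i}$,
\[
\E\,\phi(\fit_0(T),z_i)\le2\,\E\,\phi(\fit_0(T^{-i}),z_i)+\E\,\delta_i(T)\le2n\mu+\E\,\delta_i(T).
\]
Sum over $i$. \qed

\subsection{Proof of Corollary~\ref{cor:general}}

The lower bound is Theorem~\ref{thm:attack}. The upper bound follows from Theorem~\ref{thm:counting} with \eqref{eq:q0}, uniform convergence, and the mixing step at the end of Appendix~\ref{apx:main}. By the Sauer--Shelah lemma, one may take $\rho=v$. Independent thresholds on $v$ disjoint copies of $\R$ have both VC dimension and threshold rank $v$, so the bound is attained.

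If $k(\ML)\ge1$, then $\kappa\ge1-2\alpha$. If $k(\ML)=0$, then $\ML$ contains thresholds of bounded length only, and so has finite Littlestone dimension (see \cite{almm}). By \cite{ablmm}, it then has $\alpha$-accurate $(\eps,\delta)$-differentially private learners with $n=O(\log(1/\delta))$, where the constant depends on $\ML$, $\alpha$ and $\eps$. Treating a blank as a fixed record, their exposure is at most $n\delta$, which tends to zero with $\delta$. \qed

\section{Examples: Computing the Threshold Rank}\label{apx:examples}

A $k$-fold grid of length $\Lambda$ has $k\Lambda$ points and at least $(\Lambda+1)^k$ labelings. With (F1) and (F3), this gives $k(\ML)\le\dim P$ for tame models.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Put $x_a(t)=x_a-t\,\nabla_xg(x_a,p^*)$. For $(t,p)$ near $(0,p^*)$, the implicit function theorem gives $h_p(x_a(t))=\one[t<\tau_a(p)]$. Here $\tau_a(p^*)=0$, and $\nabla\tau_a(p^*)$ is a positive multiple of $\nabla_pg(x_a,p^*)$. So $(\tau_1,\dots,\tau_r)$ is a submersion at $p^*$, and its image contains a box around $0$. This yields $r$-fold grids of every length.
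\end{proof}

\paragraph{Polynomial inequalities and halfspaces.}
Let $D=\binom{m+r}{r}$, with $r\geq1$. The coefficient vector can be taken to be zero or of unit length, so $k\le D-1$. Let $g(\cdot,p^*)$ be a product of $r$ affine forms with distinct zero hyperplanes. A polynomial of degree at most $r$ that vanishes at all regular zeros of this product is divisible by each factor, and so is a scalar multiple of the product. The monomial vectors $\nabla_pg(x,p^*)$ at these zeros therefore span a space of dimension $D-1$, and Lemma~\ref{lem:rank} applies. Halfspaces are the case $r=1$.

\paragraph{Polynomial equations.}
Let $h_p(x)=\one[g(x,p)=0]$. In a row of a threshold grid, the monomial vector of each point lies outside the span of those of the earlier points. So rows have length at most $D$, and $k=0$.

\paragraph{Boxes.}
There are $2m$ parameters. Short segments through the centers of the $2m$ faces of a cube, perpendicular to these faces, carry $2m$-fold grids of every length.

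\paragraph{ReLU networks.}
A network with one hidden layer of $w$ neurons has $w(m+2)+1$ parameters. For the lower bound, take distinct unit vectors $a_1,\dots,a_w$, a small $c>0$, and
\[
g(x,p^*)=c-\sum_{j=1}^w\max\bigl(0,\langle a_j,x\rangle-1\bigr).
\]
Near $(1+c)a_j$, only neuron $j$ is active, and the decision boundary is a piece of a hyperplane. Choose $m$ affinely independent points on this piece. At such a point $x$, the gradient with respect to the incoming weights and bias of neuron $j$ is $-(x,1)$, and the corresponding gradients for all other neurons vanish. The resulting $wm$ gradients are linearly independent, so $k\ge wm$ by Lemma~\ref{lem:rank}.

\end{document}
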